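# Wrong on the Training Set: The Fourth Quadrant in Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction can be far from its label and still have the right sign. Ranade and Sahai showed that linear regression can require large training error, but their efficient predictors only overshoot. We ask whether generalizing can require getting training labels *wrong*, even when the data are noiseless and linearly separable. It can.

We study classifiers in the training span, for Gaussian features with sign labels and for separable Gaussian mixtures, with arbitrary covariance. Suppose that $k$ samples are asymptotically enough for the span to contain a classifier with vanishing test error, and that we have $n=\alpha k$. For $1<\alpha<2$, there are covariances on which every span classifier that beats chance misclassifies a constant fraction of its training set. The fraction tends to one half as $\alpha\downarrow1$, and no covariance forces more. For $\alpha>2$, we determine exactly the worst case, over all covariances, of the best test error compatible with zero training error. It is the largest Bayes error at which $\alpha k$ noisy points in $k$ dimensions remain linearly separable.

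We then give a non-Gaussian example whose entire frontier is $E_{\rm test}=\Phi(-\sqrt{R\,E_{\rm train}})$, where $R$ is a signal-to-nuisance ratio. Its best classifier is wrong on every training point. When the orientation of the problem is unknown, our lower bounds extend to every learner that outputs a linear classifier.

## 1. Introduction

Ranade and Sahai [1] divide the train–test plane into four quadrants by comparing each error with that of a trivial predictor. In the fourth quadrant, test error is good and training error is bad. They show that linear regression can be forced there. Their data have one informative direction of variance $\gamma$ and $d$ nuisance directions of variance one. For $d/\gamma^2\ll n\ll d/\gamma$, every accurate predictor in the span of the $n$ training points has diverging training error.

For their efficient predictors, that error is entirely overshoot. These predictors are positive multiples of the interpolator, so they get the sign of every training label right. The interpolator is itself an accurate classifier in this window [1, 2]. One might conclude that benign misfitting is a matter of scale and disappears under the zero–one loss.

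This paper asks whether it does. **Can a linear classifier be forced to misclassify its training points in order to classify fresh ones?** In all our problems some halfspace makes no errors at all. The baseline on both axes is chance, $1/2$.

The mechanism is a sign constraint. Write the classifier as $\sum_i a_iy_ix_i$. High-dimensional nuisance adds about $d\,a_i$ to the margin of the $i$th training point. When this term dominates, the point is classified correctly exactly when $a_i>0$. Fitting the labels then confines the learner to the *cone* of the signed examples. This costs nothing when the best coefficients are positive, as they are in [1]. It is costly when examples have to be subtracted from one another.

For Gaussian data we compute the worst possible cost. Suppose that the span contains a classifier with vanishing test error once $n/k$ exceeds one, and let $n/k\to\alpha$. Theorems 3.1 and 4.1 give the following picture.

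| Sample size | Worst case over all covariances |
|---|---|
| $\alpha\downarrow1$ | Beating chance forces training error $1/2$, and no more. |
| $1<\alpha<2$ | No classifier with zero training error beats chance. |
| $\alpha>2$ | Zero training error forces test error $\varepsilon_*(\alpha)$, and no more. |

For Gaussian mixtures the curve is explicit. With $\Phi$ the standard normal distribution function,

$$
\varepsilon_*(\alpha)=\Phi\left(-\sqrt{\frac{c}{\alpha\Phi'(c)-c}}\right),\qquad c=\Phi^{-1}\left(1-\frac1\alpha\right).\tag{1}
$$

It is about $0.21$ at $\alpha=3$ and $0.05$ at $\alpha=10$. On the same data, ridge regression with a negative penalty has vanishing test error.

These examples reach the edge of the fourth quadrant. To enter it, we reverse the sign of the spike in the Gram matrix of [1]. The test error then depends on the number of training *mistakes* in the way it would ordinarily depend on the number of samples.

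Section 2 gives a warm-up. Section 3 constructs the hard Gaussian problems, and Section 4 proves the converse for every covariance. Section 5 treats the negative spike. Sections 6 and 7 discuss scope and earlier work. Appendix A states the Gaussian facts (G1)–(G4) used in the proofs, and Appendix B removes the restriction to the span.

## 2. A warm-up with one spare sample

This section is for intuition, and nothing later depends on it. Our classifiers pass through the origin, so they see a labeled example only through the product of its label and its input. From now on $x$ denotes this *signed example*. A classifier $u$ is correct on it when $u^\top x>0$.

Add $k$ nuisance coordinates of very large variance $L$ to the design of [1]:

$$
x_i=(\sqrt L\,g_i,\ \sqrt\gamma,\ v_i),\qquad g_i\sim\mathcal N(0,I_k).
$$

We call these coordinates *loud*. The training vectors $v_i$ are orthogonal with squared norm $d$, and a fresh $v$ is standard Gaussian. Let $u=\sum_ia_ix_i$ with $\|a\|=1$, and put $s=\sum_ia_i$ and $\Gamma=[g_1,\dots,g_n]$. Then

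$$
u^\top x_{\rm test}\sim\mathcal N\big(\gamma s,\ L^2\|\Gamma a\|^2+d\big),\qquad
u^\top x_i=\gamma s+L\,g_i^\top\Gamma a+d\,a_i .
$$

As $L\to\infty$, beating chance requires $\Gamma a\to0$. With $n=k+1$ this determines $a$ up to sign, and the direction of $a$ is uniformly random.

Take $\Gamma a=0$ with $s>0$. Then $s$ is of order one, so the test error vanishes when $\gamma\gg\sqrt d$. The entries $a_i$ are of order $n^{-1/2}$, so $d\,a_i$ dominates the training margin when $\gamma\ll d/\sqrt n$. Half of the entries are negative. The classifier is therefore nearly perfect on fresh points and at chance on its training set.

## 3. Gaussian data can force training mistakes

### 3.1 Setup

Fix a random variable $S>0$ with $\mathbb ES^2=1$. A *problem* consists of a positive definite $p\times p$ matrix $\Sigma$ and a unit vector $b$. Its signed examples are i.i.d. copies of

$$
x=\Sigma^{1/2}z,\qquad z=Sb+z_\perp,\qquad z_\perp\sim\mathcal N(0,I-bb^\top),\tag{2}
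$$

with $S$ and $z_\perp$ independent. The oracle $w^\star=\Sigma^{-1/2}b$ has margin $S>0$ on every example. Two cases are of particular interest.

- If $S=|\mathcal N(0,1)|$, then (2) describes Gaussian features of covariance $\Sigma$, labeled by a halfspace.
- If $S\equiv1$, then (2) describes a general linearly separable mixture of two Gaussians with opposite means and a common covariance. This is the random version of the frozen spike in [1].

The two errors are

$$
E_{\rm train}(u)=\tfrac1n\#\{i:u^\top x_i\le0\},\qquad E_{\rm test}(u)=\Pr(u^\top x\le0).
$$

Let $G,G'$ be independent standard normals, independent of $S$, and define

$$
V_\varphi=S\cos\varphi+G'\sin\varphi,\qquad \mathcal E(\varphi)=\Pr(V_\varphi\le0).
$$

If $\beta=\Sigma^{1/2}u$ makes angle $\varphi$ with $b$, then $E_{\rm test}(u)=\mathcal E(\varphi)$. The function $\mathcal E$ is continuous and strictly increasing, with $\mathcal E(0)=0$ and $\mathcal E(\pi/2)=1/2$.

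Let $X$ and $Z$ have columns $x_i$ and $z_i$. Put $K=X^\top X$ and $\mathbf S=Z^\top b=(S_1,\dots,S_n)$. A *span classifier* $u=Xa$ has

$$
\beta=\Sigma Za,\qquad\text{and training margins}\qquad Z^\top\beta=Ka .
$$

We consider sequences of problems indexed by $k\to\infty$. A sequence is **useful at $k$** if, whenever $n/k\to\alpha>1$, the smallest test error in the span tends to zero in probability.

Throughout, "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $k$. Vector inequalities are entrywise, while orders of magnitude of vectors refer to the Euclidean norm. Thus $f\ge g-o_P(\sqrt n)$ means $\|(f-g)_-\|=o_P(\sqrt n)$. The vector $h\sim\mathcal N(0,I_n)$ is independent of the data. Since $\mathbb Ezz^\top=I$, every deterministic $v$ satisfies $\|Z^\top v\|=O_P(\sqrt n\|v\|)$.

### 3.2 Two capacity curves

For $1<\alpha<2$, define

$$
t_*(\alpha)=\Phi(-c),\qquad\text{where}\quad \mathbb E[G^2;\,0<G<c]=1-1/\alpha.\tag{3}
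$$

This curve decreases from $1/2$ to $0$. For $0<\varphi\le\pi/2$, define

$$
\psi(\varphi)=\min_{s\in\mathbb R}\mathbb E\,(G-sV_\varphi)_+^2 .\tag{4}
$$

The objective is jointly continuous. It is strictly convex and coercive in $s$, because $V_\varphi$ takes both signs. So the minimizer is unique and $\psi$ is continuous. For $\varphi<\pi/2$ the minimizer is positive, and substituting $\sigma=s\cos\varphi$ gives

$$
\psi(\varphi)=\min_{\sigma>0}\mathbb E\Big(\sqrt{1+\sigma^2\tan^2\varphi}\;G-\sigma S\Big)_+^2 .
$$

Hence $\psi$ increases strictly from $\psi(0+)=0$ to $\psi(\pi/2)=1/2$. For $\alpha>2$, define

$$
\psi(\varphi_\alpha)=1/\alpha,\qquad \varepsilon_*(\alpha)=\mathcal E(\varphi_\alpha).\tag{5}
$$

**Reading the second curve.** Consider a noisy problem with one informative coordinate $V_\varphi$ and standard Gaussian remaining coordinates. Its Bayes error is $\mathcal E(\varphi)$. Its sample becomes linearly separable when the ratio of dimension to sample size passes $\psi(\varphi)$ [11–13]. This gives the description of $\varepsilon_*$ in the abstract. The proofs use only (4) and (5).

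**The mixture case.** For $S\equiv1$, the substitution $c=\sigma/\sqrt{1+\sigma^2\tan^2\varphi}$ gives

$$
\psi(\varphi)=\min_{0<c<\cot\varphi}\frac{\mathbb E(G-c)_+^2}{1-c^2\tan^2\varphi}.
$$

At the minimizer, $\cot^2\varphi=c\Phi(-c)/(\Phi'(c)-c\Phi(-c))$, and the value is $\Phi(-c)$. Since $\mathcal E(\varphi)=\Phi(-\cot\varphi)$, this proves (1).

### 3.3 The hard design

Use $k$ loud directions, two spikes $e_1,e_2$, and a flat tail:

$$
\Sigma=\operatorname{diag}(L I_k,\gamma_1,\gamma_2,I_d),\qquad b=e_1\cos\varphi_0+e_2\sin\varphi_0.\tag{6}
$$

Here $\varphi_0\in(0,\pi/2)$ is fixed, and

$$
\sqrt{d/k}\ll\gamma_2\ll\gamma_1\ll\min\{d/k,\,L\}.
$$

One choice is $(\gamma_2,\gamma_1,L,d)=(k^4,k^5,k^6,k^7)$. For $n\asymp k$, both spikes lie in the misfitting window of [1].

**Theorem 3.1 (Forced mistakes).** *Consider the design (6). Let $n/k\to\alpha>1$ and fix $\delta>0$.*

*(a) The design is useful at $k$. The coefficients $a=\big(K-(d-6\sqrt{dn})I\big)^{-1}\mathbf S$ give test error $o_P(1)$.*

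*(b) If $\alpha<2$, then w.h.p. every span classifier with $E_{\rm test}\le\frac12-\delta$ has $E_{\rm train}\ge t_*(\alpha)-\delta$.*

*(c) If $\alpha>2$ and $\varphi_0<\varphi_\alpha$, then w.h.p. every span classifier with $E_{\rm train}=0$ has $E_{\rm test}\ge\mathcal E(\varphi_0)-\delta$.*

For mixtures, $\mathbf S=\mathbf 1$, and the rule in (a) is ridge regression on the labels with a negative penalty.

*Proof.* Split the rows of $Z$ into the loud block $\Gamma$, the spike rows $V^\top$ and $U^\top$, and the tail block $T$. The matrices $\Gamma$ and $T$ are standard Gaussian and independent of the spike rows. The entries of $V$ are copies of $V_{\varphi_0}$. Let the subscript $H$ denote the first $k+2$ coordinates. By (G1), w.h.p. the singular values of $Z_H$ lie in $[c\sqrt n,C\sqrt n]$, and $\|T^\top T-dI\|\le3\sqrt{dn}$. Work on this event.

*Part (a).* The matrix $Q=T^\top T-(d-6\sqrt{dn})I$ has its eigenvalues in $[3\sqrt{dn},9\sqrt{dn}]$. Put $\Delta=b_H-\beta_H$. The equation defining $a$ reads $Qa=Z_H^\top\Delta$. Therefore

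$$
c\sqrt{n/d}\,\|\Delta\|^2\le a^\top Qa=\Delta^\top Z_Ha=\Delta^\top\Sigma_H^{-1}(b_H-\Delta)\le\|\Delta\|/\gamma_2 .
$$

So $\|\Delta\|\le C\sqrt{d/n}/\gamma_2\to0$. The same display gives $\|Ta\|^2\le2d\|a\|^2\le Cd/(n\gamma_2^2)\to0$. Hence $\|\beta-b\|\to0$.

*Part (b).* Normalize $\|a\|=1$. We have

$$
\beta=\big(L\Gamma a,\ \gamma_1\langle V,a\rangle,\ \gamma_2\langle U,a\rangle,\ Ta\big).
$$

If $E_{\rm test}\le\frac12-\delta$, then $\|\beta\|\le C\langle\beta,b\rangle\le C\gamma_1\sqrt n$. This gives $\|\Gamma a\|=o(\sqrt n)$, and also

$$
\Big\|\frac{Ka}{d}-a\Big\|\le\frac{\|T^\top T-dI\|+\|Z_H^\top\beta_H\|}{d}\le3\sqrt{\frac nd}+\frac{C\gamma_1n}{d}=o(1).
$$

Thus, uniformly over such classifiers, the normalized margin vector $f=Ka/\|Ka\|$ satisfies

$$
\|f-a\|=o(1),\qquad\|\Gamma f\|=o(\sqrt n).\tag{7}
$$

Fix $0<t<t_*(\alpha)$, and let $\mathcal T$ be the set of unit vectors with at most $tn$ negative entries. The square of $\sup_{f\in\mathcal T}\langle h,f\rangle$ is the sum of $h_i^2$ over the positive entries of $h$ and its $\lfloor tn\rfloor$ most negative entries. By the law of large numbers and (3), the Gaussian width of $\mathcal T$ satisfies

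$$
\operatorname{wd}(\mathcal T)^2/n\to1-\mathbb E[G^2;\,0<G<\Phi^{-1}(1-t)]<1/\alpha .
$$

By (G3), w.h.p. $\|\Gamma f\|\ge c\sqrt n$ on all of $\mathcal T$. So no vector satisfying (7) lies in $\mathcal T$.

*Part (c).* Suppose that $E_{\rm train}=0$ and $E_{\rm test}<\mathcal E(\varphi_0)-\delta$. Then (7) holds and $f\ge0$. The angle between $\beta$ and $b$ is at most $\varphi_0-c$, while $b$ makes angle $\varphi_0$ with the hyperplane $e_2^\perp$. Hence $\|\beta\|\le C|\langle\beta,e_2\rangle|\le C\gamma_2\sqrt n$. It follows that $|\langle V,a\rangle|\le C\sqrt n\,\gamma_2/\gamma_1$. For a deterministic $\eta_k\to0$, therefore,

$$
f\in\mathcal T'=\{f\ge0:\ \|f\|=1,\ |\langle V,f\rangle|\le\eta_k\sqrt n\}.
$$

Let $s$ be the minimizer in (4) at $\varphi_0$. On $\mathcal T'$,

$$
\langle h,f\rangle\le\|(h-sV)_+\|+|s|\eta_k\sqrt n .
$$

So $\operatorname{wd}(\mathcal T')^2/n\le\psi(\varphi_0)+o_P(1)$, and $\psi(\varphi_0)<1/\alpha$. Applying (G3) conditionally on $V$ contradicts (7). ∎

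Parts (b) and (c) cover the hard-margin support vector machine, the converged perceptron, and every other way of choosing a span classifier that fits the labels.

## 4. No covariance can force more

The design (6) has only four distinct eigenvalues. Could a more elaborate spectrum make fitting more expensive? It cannot.

**Theorem 4.1 (Converse for every covariance).** *Consider any sequence of problems that is useful at $k$. Let $n/k\to\alpha$ and fix $\delta>0$.*

*(a) If $\alpha>1$, then w.h.p. some span classifier has $E_{\rm test}\le\delta$ and $E_{\rm train}\le\frac12+\delta$.*

*(b) If $\alpha>2$, then w.h.p. some span classifier has $E_{\rm train}=0$ and $E_{\rm test}\le\varepsilon_*(\alpha)+\delta$.*

Letting $\alpha\downarrow1$ in Theorem 3.1(b) shows that the constant $1/2$ is sharp. Letting $\varphi_0\uparrow\varphi_\alpha$ in Theorem 3.1(c) shows that $\varepsilon_*(\alpha)$ is sharp at every $\alpha>2$.

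The proof has three steps. We aim at a point on the population ridge path. We choose coefficients that reach this point with nearly positive margins. We then repair the remaining violations.

If $p\le n$, the span contains $w^\star$, so assume $p>n$. Fix $\iota>0$ with $\rho:=(1+2\iota)/\alpha<1$, and let $m=\lfloor(1+2\iota)k\rfloor$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Write $\Sigma=\Sigma_H+\Sigma_T$, where the head $\Sigma_H$ carries the first $m$ of them. Define

$$
\kappa=\frac{\operatorname{tr}\Sigma_T}{n},\qquad
\tau=\lambda_{m+1}+\frac{\|\Sigma_T\|_F}{\sqrt k},\qquad
q(\nu)=\nu(\Sigma+\nu I)^{-1}b .
$$

For every $\nu>0$, the ridge bias $q=q(\nu)$ satisfies

$$
\Sigma q=\nu(b-q),\qquad\langle q,b-q\rangle\ge0,\qquad\|q\|\le1,\qquad\|b-q\|\le1.\tag{8}
$$

We will also write $Z=\widetilde Z+b\zeta^\top$, where $\widetilde Z$ is standard Gaussian and $\|\zeta\|=O_P(\sqrt n)$. This comes from replacing the row $\mathbf S^\top$ by an independent Gaussian row.

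### 4.1 Aiming at the ridge path

**Lemma 4.2 (The target lies above the tail).** *There is a deterministic $\nu_0$ with $\nu_0/\tau\to\infty$ and $\|q(\nu_0)\|\to0$.*

*Proof.* In this proof only, let $Z$ have $n'=\lceil(1+\iota)k\rceil$ columns. By usefulness, there is a deterministic $\epsilon_k\downarrow0$ such that w.h.p. some $a$ has $\|\Sigma Za-b\|\le\epsilon_k$. Let $\Pi$ project onto $\{b,\Sigma b\}^\perp$. Then $\|\Pi\Sigma\widetilde Za\|\le\epsilon_k$.

By interlacing, the $j$th eigenvalue of $\Pi\Sigma^2\Pi$ is at least $\lambda_{j+2}^2$. So the Gram matrix of $\Pi\Sigma\widetilde Z$ dominates $\sum_{j\ge3}\lambda_j^2g_jg_j^\top$, with independent $g_j\sim\mathcal N(0,I_{n'})$. W.h.p. the terms $j\le m$ sum to at least $ck\lambda_{m+1}^2I$, by (G1). The terms $j>m$ sum to at least $(\frac12\|\Sigma_T\|_F^2-Ck\lambda_{m+1}^2)I$, by (G2).

Both sums are positive semidefinite. Keeping the first and a small multiple of the second bounds the Gram matrix below by $ck\tau^2I$. Hence $\|a\|\le C\epsilon_k/(\sqrt k\,\tau)$. Now (8) gives

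$$
\|q\|^2\le\langle q,b\rangle\le\epsilon_k+\|Z^\top\Sigma q\|\,\|a\|=\epsilon_k+O_P(\epsilon_k\nu/\tau).
$$

Take $\nu_0=\tau/\sqrt{\epsilon_k}$. The left side is deterministic, so it tends to zero. ∎

Fix a deterministic $\nu\ge\nu_0$, and let $q=q(\nu)$. Let $\mathcal H$ be a deterministic subspace of dimension $m+2$ that contains $b$, $q$, and the range of $\Sigma_H$. Say that $r\in\mathbb R^n$ **represents** $q$ if

$$
P_{\mathcal H}Zr=nq,\qquad\|r\|\le C\sqrt n .
$$

A convex combination of representations is again a representation.

**Lemma 4.3 (From a representation to a classifier).** *If $r$ represents $q$, then the span classifier with $a=r/(n\nu)$ satisfies*

$$
\beta=b-q+o_P(1),\qquad Z^\top\beta=\mathbf S-Z^\top q+\frac\kappa\nu\,r+o_P(\sqrt n).\tag{9}
$$

*Proof.* We have

$$
\|Z^\top\Sigma_TZ-n\kappa I\|=O_P(n\tau),\qquad\|\Sigma_TZ\|=O_P(\sqrt n\,\tau).
$$

For $\widetilde Z$ these follow from (G2), applied to $\Sigma_T$ and $\Sigma_T^2$. The term $b\zeta^\top$ preserves both bounds, because $\|\Sigma_Tb\|\le\tau$ and $\|\widetilde Z^\top\Sigma_Tb\|=O_P(\sqrt n\,\tau)$.

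By (8), the head part of $\beta$ is $\Sigma_Hq/\nu=b-q-\Sigma_Tq/\nu$. The last term is deterministic, with norm at most $\tau/\nu\to0$. The tail part $\Sigma_TZr/(n\nu)$ has norm $O_P(\tau/\nu)$. It contributes $(\kappa/\nu)r+O_P(\sqrt n\,\tau/\nu)$ to the margins. ∎

The error terms in (9) do not involve $\kappa$, which may be much larger than $\nu$.

### 4.2 Choosing the signs

**Lemma 4.4 (Three representations).** *Each of the following holds w.h.p.*

*(i) Some representation of $q$ has at most $(\frac12+o(1))n$ negative entries.*

*(ii) If $\rho<1/2$, some representation has $\mathbf S-Z^\top q+r\ge\eta\mathbf S-o_P(\sqrt n)$, for a constant $\eta\in(0,1)$.*

*(iii) If $\rho<\psi(\varphi)$ and $\langle q,b\rangle\ge\|q\|\sin\varphi$ for a fixed $\varphi\in(0,\pi/2)$, some representation has $r\ge0$.*

*Proof. Part (i).* Take the least-norm solution of $P_{\mathcal H}Zr=nq$. Its norm is at most $C\sqrt n$ by (G1). Given $\mathbf S$, the law of $Z$ is invariant under $Z\mapsto ZO$ for every orthogonal $O$ fixing $\mathbf S$. Also $\langle r,\mathbf S\rangle=n\langle q,b\rangle\ge0$.

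So $r$ is a nonnegative multiple of $\mathbf S$ plus a vector with uniformly random direction in $\mathbf S^\perp$. That direction has the law of the direction of $h-\langle h,\mathbf S\rangle\mathbf S/\|\mathbf S\|^2=h+O_P(1)$. This vector has $(\frac12+o_P(1))n$ negative entries.

*A common reduction.* Let $\mathcal P\subset\mathcal H$ be a plane containing $b$ and $q$, and let $Z_{\mathcal P}$ hold the coordinates of $Z$ in it. Then $Z_{\mathcal P}Z_{\mathcal P}^\top/n\to I_2$. The remaining coordinates in $\mathcal H$ form an independent $m\times n$ standard Gaussian matrix $\Gamma$.

Let $D$ be a compact convex set that depends only on $Z_{\mathcal P}$. By (G4), $D$ meets $\ker\Gamma$ w.h.p., provided that w.h.p. it contains a nonzero *witness* $r$, which may depend on $h$, with

$$
\langle h,r\rangle\ge(\sqrt\rho+c)\sqrt n\,\|r\|.\tag{10}
$$

*Part (ii).* Choose $\eta$ with $(1-\eta)^2/2>\rho$. Put $c_0=\sqrt{2\pi}/\mathbb ES$ and $\xi=(1-\eta)(c_0h_+-\mathbf S)$. Direct calculation gives

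$$
\mathbb E\,\xi_iP_{\mathcal P}z_i=0,\qquad\mathbb E\,h_i\xi_i=(1-\eta)c_0/2,\qquad\mathbb E\,\xi_i^2\le c_0^2/2-1 .
$$

For $r^\circ=Z^\top q+\xi$, the law of large numbers and $\|q\|\le1$ give

$$
Z_{\mathcal P}r^\circ/n=q+o_P(1),\qquad
\|r^\circ\|^2/n\le c_0^2/2+o_P(1),\qquad
\langle h,r^\circ\rangle/n\to(1-\eta)c_0/2 .
$$

Moreover $\mathbf S-Z^\top q+r^\circ\ge\eta\mathbf S$. Adding a vector of norm $o_P(\sqrt n)$ from the row space of $Z_{\mathcal P}$ makes the first equation exact. The result satisfies (10). For $\eta_k\to0$ slowly enough, it lies w.h.p. in

$$
D=\big\{r:\ Z_{\mathcal P}r=nq,\ \ \|r\|\le c_0\sqrt n,\ \ \|((1-\eta)\mathbf S-Z^\top q+r)_-\|\le\eta_k\sqrt n\big\}.
$$

Any point of $D\cap\ker\Gamma$ is the required representation.

*Part (iii).* Two unit vectors $e\in\mathcal P$ have $\langle e,b\rangle=\sin\varphi$. The vector $q$ is a nonnegative combination of them, with total weight at most $1/\sin\varphi$. So it suffices to represent each such $e$.

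Write $b=e\sin\varphi+e'\cos\varphi$ with $e'\perp e$, and put $U=Z^\top e$ and $V=Z^\top e'$. The entries of $V$ are copies of $V_\varphi$. Let $\hat s$ minimize $\|(h-sV)_+\|^2$, and put $r^\circ=(h-\hat sV)_+$. By convexity, $\hat s$ converges in probability to the minimizer in (4). Stationarity gives $\langle r^\circ,V\rangle=0$. Hence

$$
\langle h,r^\circ\rangle=\|r^\circ\|^2=n(\psi(\varphi)+o_P(1)),\qquad
\langle U,r^\circ\rangle=\frac{\langle\mathbf S,r^\circ\rangle}{\sin\varphi}\ge cn\quad\text{w.h.p.}
$$

So $nr^\circ/\langle U,r^\circ\rangle$ is a witness for $D=\{r\ge0:Z_{\mathcal P}r=ne,\ \|r\|\le C\sqrt n\}$. ∎

### 4.3 Repairing the last mistakes

A correction inside the span can move the training margins far more than it moves fresh ones. Fixing one mistake might therefore create others. The next lemma shows that small violations can all be fixed together. Let $W$ be the column space of $\Sigma Z$.

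**Lemma 4.5 (Repair).** *Suppose that $\beta\in W$ has $Z^\top\beta\ge\eta\mathbf S-\xi$, where $\eta>0$ is fixed and $\|\xi\|=o_P(\sqrt n)$. Then w.h.p. some $\Delta\in W$ with $\|\Delta\|=o_P(1)$ has $Z^\top(\beta+\Delta)\ge\frac\eta2\mathbf S$.*

*Proof.* We first show that, for a small constant $c_1>0$, w.h.p.

$$
\|P_WZv\|\ge c\sqrt n\quad\text{for all unit }v\text{ with }\|v\|_1\le c_1\sqrt n\text{ and }|\langle v,\mathbf S\rangle|\le c_1\sqrt n.\tag{11}
$$

*Many large eigenvalues.* Let $J$ be the first $\lfloor n/4\rfloor$ indices. Since $p>n$, the subspace $b^\perp\cap\operatorname{span}\{\Sigma z_i:i\notin J\}$ of $W$ has dimension at least $n-|J|-1$. The columns $z_i$ with $i\in J$ are independent of this subspace, and their projections onto it are standard Gaussian. By (G1), w.h.p. $\|P_WZv\|\ge\sqrt n\|v\|/3$ for all $v$ supported on $J$. So $Z^\top P_WZ$ has at least $|J|$ eigenvalues of size $n/9$ or more.

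*Random eigenvectors.* Put $W^\circ=W\cap(Z\mathbf S)^\perp$ and $A=Z^\top P_{W^\circ}Z$. Then $A\mathbf S=0$ and $A\preceq Z^\top P_WZ$, and the difference has rank at most one. So $A$ keeps $j=|J|-1$ eigenvalues of size $n/9$ or more.

For orthogonal $O$ fixing $\mathbf S$, the map $Z\mapsto ZO$ preserves $W^\circ$ and sends $A$ to $O^\top AO$. We may therefore apply an independent Haar-distributed such $O$ without changing the law of $(A,\mathbf S)$. After doing so, w.h.p. $A\succeq\frac n9P$, where $P$ projects onto a uniformly random $j$-dimensional subspace of $\mathbf S^\perp$.

Realize this subspace as the row space of $\Gamma P_{\mathbf S^\perp}$, with $\Gamma$ a $j\times n$ standard Gaussian matrix. Then

$$
\|Pv\|\ge\frac{\|\Gamma v\|}{\|\Gamma\|}-\frac{|\langle v,\mathbf S\rangle|}{\|\mathbf S\|}.
$$

For unit $v$ and every $s>0$, we have $\langle h,v\rangle\le s\|v\|_1+\|(|h|-s)_+\|$. Taking $s$ large and then $c_1$ small, the set in (11) has width at most $\sqrt n/4$. By (G3) and (G1), $\|Pv\|\ge\frac18-c_1-o_P(1)$ on that set. This proves (11).

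*Duality.* Put $y=\xi-\frac\eta2\mathbf S$. If a unit vector $v\ge0$ has $\langle v,y\rangle>0$, then $\langle v,\mathbf S\rangle\le2\|\xi\|/\eta=o_P(\sqrt n)$. Choose $s_0>0$ with $\Pr(S\le s_0)<c_1^2/4$. W.h.p. every such $v$ has

$$
\|v\|_1\le\sqrt{\#\{i:S_i\le s_0\}}+\langle v,\mathbf S\rangle/s_0\le c_1\sqrt n,
$$

so (11) applies. With $\varrho=\|\xi\|/(c\sqrt n)$, it follows that $\langle v,y\rangle\le\varrho\|P_WZv\|$ for every $v\ge0$. By the minimax theorem, with $v$ ranging over the probability simplex,

$$
\max_{\Delta\in W,\ \|\Delta\|\le\varrho}\ \min_v\ \langle v,Z^\top\Delta-y\rangle=\min_v\big(\varrho\|P_WZv\|-\langle v,y\rangle\big)\ge0 .
$$

A maximizer has $Z^\top\Delta\ge y$, as required. ∎

### 4.4 Proof of Theorem 4.1

*Part (a).* Take $\nu=\nu_0$, and take $r$ from Lemma 4.4(i). By (9), $\beta=b+o_P(1)$, and the margins are $\mathbf S+(\kappa/\nu_0)r+o_P(\sqrt n)$. A mistake at an index with $r_i\ge0$ requires the error term there to have size at least $S_i$. Since $S>0$, this happens at $o_P(n)$ indices.

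*Part (b).* Fix $\varphi\in(\varphi_\alpha,\pi/2)$ with $\mathcal E(\varphi)<\varepsilon_*(\alpha)+\delta$. Choose $\iota$ so small that $\rho<\psi(\varphi)<1/2$. Define the continuous function $\vartheta(\nu)\in(0,\pi/2]$ by

$$
\sin\vartheta(\nu)=\langle q,b\rangle/\|q\|,\qquad q=q(\nu).
$$

The vectors $q$ and $b-q$ sum to $b$. So their angles with $b$ add up to the angle between them, which is at most $\pi/2$ by (8). Consequently,

$$
\angle(b-q,\,b)\le\vartheta(\nu),\qquad\|b-q\|\ge\cos\vartheta(\nu).\tag{12}
$$

Thus, at each $\nu$, either the target $b-q$ is within angle $\varphi$ of $b$, or Lemma 4.4(iii) supplies nonnegative coefficients for it.

Call $\nu$ *accurate* if $\nu=\nu_0$ or $\vartheta(\nu)\le\varphi$. By Lemma 4.2 and (12), at an accurate $\nu$ the vector $b-q$ eventually has norm bounded below and angle at most $\varphi$ with $b$. Write $r^{\rm(ii)}$ and $r^{\rm(iii)}$ for the representations of Lemma 4.4. We choose an accurate $\nu\ge\nu_0$ and a representation $r$ for which the margins (9) are at least $\eta\mathbf S-o_P(\sqrt n)$. The cases below are deterministic, so each can be treated along its own subsequence.

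*If $\kappa\le\nu_0$,* take $\nu=\nu_0$ and $r=r^{\rm(ii)}$. Up to the error in (9), the margin vector is a convex combination of $\mathbf S-Z^\top q+r$ and $\mathbf S-Z^\top q=\mathbf S+o_P(\sqrt n)$. Both satisfy the required bound.

*If $\kappa>\nu_0$,* let $\nu$ be the largest accurate value in $[\nu_0,\kappa]$. If $\nu=\kappa$, take $r=r^{\rm(ii)}$. If $\nu<\kappa$, then $\vartheta(\nu)\ge\varphi$ by continuity, so $r^{\rm(iii)}$ is available. Take

$$
r=\frac\nu\kappa\,r^{\rm(ii)}+\Big(1-\frac\nu\kappa\Big)r^{\rm(iii)} .
$$

In either case $(\kappa/\nu)r\ge r^{\rm(ii)}$, which gives the required bound.

Lemma 4.5 now makes every margin positive while changing $\beta$ by $o_P(1)$. The resulting test error is at most $\mathcal E(\varphi)+o_P(1)$. ∎

## 5. A negative spike forces every training label to be wrong

The Gram matrix in [1] is $dI+\gamma\mathbf 1\mathbf 1^\top$. What happens if the shared term is negative? Two independent examples cannot have a negative inner product on average. They can have one *typically*, if rare coincidences make up the difference.

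Choose $c_1,\dots,c_M\in\mathbb R^M$ with the positive definite Gram matrix $2\gamma MI-\gamma\mathbf 1\mathbf 1^\top$. Let

$$
x=(c_J,\,v),\qquad J\text{ uniform on }\{1,\dots,M\},\qquad v\sim\mathcal N(0,I_d),\tag{13}
$$

with $J$ and $v$ independent. The classifier $(\sum_jc_j,\,0)$ has margin $\gamma M>0$ on every example.

**Theorem 5.1 (Exact frontier).** *Let $n\to\infty$ with $n\ll d$, $n^2\ll M$, and $\gamma^2n/d\to R\in(0,\infty)$. W.h.p. all span classifiers satisfy*

$$
E_{\rm test}\ge\Phi\big(-\sqrt{R\,E_{\rm train}}\big)-o(1).\tag{14}
$$

*For each $t\in(0,1]$, a classifier computed from $K$ makes exactly $\lfloor tn\rfloor$ training mistakes and has test error $\Phi(-\sqrt{Rt})+o_P(1)$.*

*Proof.* Let $T=[v_1,\dots,v_n]$ and $B=2\gamma M+d$. W.h.p. the indices $J_i$ are distinct and $\|T^\top T-dI\|=o(d)$. Then, in operator norm,

$$
K=2\gamma MI-\gamma\mathbf 1\mathbf 1^\top+T^\top T=B\,(I+o(1)).
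$$

A fresh example has a new index with probability $1-o(1)$. In that case its margin is distributed as $\mathcal N(-\gamma\langle\mathbf 1,a\rangle,\|Ta\|^2)$. The normalized training margins are $f=Ka/\|Ka\|=a/\|a\|+o(1)$. So, uniformly in $a\ne0$,

$$
E_{\rm test}=\Phi\Big(\sqrt R\,\frac{\langle\mathbf 1,f\rangle}{\sqrt n}\Big)+o(1).\tag{15}
$$

If $f$ has at most $tn$ negative entries, then Cauchy–Schwarz gives $\langle\mathbf 1,f\rangle\ge-\sqrt{tn}$. This proves (14).

For attainment, choose $a$ so that $Ka$ equals $-1$ on $\lfloor tn\rfloor$ coordinates and $1/n$ on the others. Then $\langle\mathbf 1,f\rangle/\sqrt n\to-\sqrt t$. ∎

**Reading the frontier.** The optimum is attained by interpolating the *negated* labels. Fix a target $\varepsilon\in(0,1/2)$ and put

$$
n_\varepsilon=\frac d{\gamma^2}\,\Phi^{-1}(\varepsilon)^2 .
$$

Reaching the target takes $(1+o(1))n_\varepsilon$ samples. It also takes that many training mistakes, even when a constant multiple more data is available. So the forced training error is $n_\varepsilon/n$. It equals one when the target first becomes attainable, and it exceeds chance until the sample size has doubled.

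No distribution can force much more.

**Proposition 5.2 (A universal ceiling).** *Suppose that a learner has expected test error $\varepsilon$ from $n_0$ i.i.d. samples. For $n\ge n_0$, running it on the first $n_0$ of $n$ samples gives the same test error and expected training error at most $n_0/n+\varepsilon$.*

*Proof.* The samples it uses contribute at most $n_0$ mistakes. Each of the others is a fresh point. ∎

## 6. Discussion: what fitting the labels costs

In the regression model of [1], interpolation costs a factor of order $\gamma$ in samples at a fixed target error. That factor is unbounded. In Gaussian classification the cost of fitting is bounded independently of the spectrum. For mixtures, $10k$ samples always put a classifier with zero training error and about $5\%$ test error in the span. Yet for every fixed $\alpha$, some problem keeps all such classifiers away from zero test error while a negative ridge reaches it.

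The warning for a practitioner is also different. Overshoot can be recognized by correlating the training predictions with the labels. The mistakes in Section 3 survive any rescaling. In Section 5, by (15), a higher correlation on the training set means a higher test error.

The results have three limits.

1. Theorem 4.1 describes what the span contains. Its construction uses $\Sigma$ and $b$. Similarly, the rule in Theorem 3.1(a) is computable from binary labels when $S\equiv1$, but otherwise uses the magnitudes $S_i$.
2. For $1<\alpha<2$, the curve $t_*(\alpha)$ is only a lower bound on the forced training error. We do not claim that it is exact.
3. The ceiling of $1/2$ in Theorem 4.1(a) concerns vanishing test error, whereas Theorem 5.1 concerns a fixed target. We have not determined the Gaussian frontier at a fixed positive target.

## 7. Related perspectives

**Benign misfitting.** The quadrant picture, the amplification of nuisance on training points, and the unknown-orientation model come from Ranade and Sahai [1]. Their necessity results concern squared error. Muthukumar et al. [2] show that an interpolator can classify well where it regresses badly. Our theorems show that this escape can fail for all fitting classifiers at once. The link between a dominant Gram diagonal and the signs of the dual coefficients also underlies support vector proliferation [3].

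**Negative ridge.** The head–tail split and the effective penalty $\kappa$ are from Bartlett et al. [4] and Tsigler and Bartlett [5]. The penalty in Theorem 3.1(a) has the form used in [5]; see also [6]. In classification, Chang, Ahn and Jung, and then Kim, Ahn and Jung [7], obtain perfect test accuracy from a negatively ridged discriminant, with the sample size and the number of spikes fixed. Here the number of loud directions grows with the sample, and the question is which training errors are compatible with accuracy.

**Perceptron capacity.** The threshold $\alpha=2$ is Cover's [8]. The curve (3) is the Gardner–Derrida curve [9] for $n$ patterns and $n-k$ weights. Stojnic [10] proved it as a bound through Gordon's inequality and gave refinements, and the width calculation in Theorem 3.1(b) follows the same idea. The function (4) is the separability threshold of Candès and Sur [11], extended to mixtures and other label models in [12, 13]. These works concern samples that cannot be fitted below a threshold. Our samples can always be fitted. What is new is that the same curves govern fitting *while generalizing*, and that (5) is the exact worst case over all covariances.

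**Anti-learning.** Kowalczyk and Chapelle [14] study symmetric point configurations on which standard algorithms fit the training set and do worse than chance on test data. They also give procedures that overcome this. The vectors $c_j$ in (13) use their geometry. Without the Gaussian block, a single training mistake would give nearly perfect test accuracy. Adding the nuisance of [1] is what makes the number of mistakes matter and produces (14).

**Necessary fitting and necessary misfitting.** In stochastic convex optimization, SGD can generalize with large empirical risk [15], and all empirical risk minimizers can fail [16]. Those results use specially constructed losses. Cheng, Duchi and Kuditipudi [17] prove the opposite necessity for noisy regression, where near-optimal prediction requires near-interpolation.

## Appendix A. Four Gaussian facts

Let $\Gamma$ be an $\ell\times n$ standard Gaussian matrix. Let $h\sim\mathcal N(0,I_n)$ and $h'\sim\mathcal N(0,I_\ell)$ be independent.

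**(G1) Singular values** [18]. With probability at least $1-2e^{-s^2/2}$, all $\min(\ell,n)$ singular values of $\Gamma$ lie between $|\sqrt n-\sqrt\ell|-s$ and $\sqrt n+\sqrt\ell+s$.

Up to a factor $1+o_P(1)$, the same bounds hold for the coordinates of $Z$ in a deterministic $\ell$-dimensional subspace containing $b$. Indeed, a rotation on the right turns that matrix into a standard Gaussian matrix with one row multiplied by $\|\mathbf S\|/\|h\|$.

**(G2) Weighted Gram matrices** [4, 5]. For deterministic $A\succeq0$, with probability at least $1-2e^{-cn}$,

$$
\|\Gamma^\top A\Gamma-(\operatorname{tr}A)I\|\le C\big(n\|A\|+\sqrt n\,\|A\|_F\big).
$$

**(G3) Escaping a set** [19]. For a closed subset $\mathcal T$ of the unit sphere, let $\operatorname{wd}(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle h,v\rangle$. With probability at least $1-e^{-s^2/2}$,

$$
\min_{v\in\mathcal T}\|\Gamma v\|\ge\sqrt{\ell-1}-\operatorname{wd}(\mathcal T)-s .
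$$

Its use on vectors of small $\ell_1$ norm, as in Lemma 4.5, is standard in compressed sensing [20].

**(G4) Hitting a set.** For compact convex $D\subset\mathbb R^n$,

$$
\Pr(D\cap\ker\Gamma=\emptyset)\le2\Pr\Big(\max_{r\in D}\{\langle h,r\rangle-\|h'\|\|r\|\}\le0\Big).
$$

To see this, note that a nonempty $D$ misses $\ker\Gamma$ exactly when $\min_{\|v\|=1}\max_{r\in D}v^\top\Gamma r<0$. Gordon's min–max comparison, in the form of [21, Theorem 3], bounds the probability of this event by

$$
2\Pr\Big(\min_{\|v\|=1}\max_{r\in D}\{\langle h,r\rangle+\|r\|\langle h',v\rangle\}\le0\Big).
$$

Now use $\langle h',v\rangle\ge-\|h'\|$.

## Appendix B. Unknown orientation extends the lower bounds to all linear learners

Following [1], and the invariance arguments of [22], rotate the whole problem by an independent Haar-distributed orthogonal matrix $O$. The learner knows the unrotated problem and sees $OX$. It may output any vector $\hat u$, whose errors are those of $u=O^\top\hat u$ in the original frame.

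Write $u=\bar u+\varrho\,\omega$, where $\bar u$ is in the span and $\omega$ is a unit vector orthogonal to it. Condition on $X$, $OX$, and the learner's randomness. Then $\bar u$ and $\varrho$ are fixed, and $\omega$ is uniform on its sphere. The training margins depend only on $\bar u$. The projection argument of [1] uses convexity of the loss, so we need a different one for the test error.

**Proposition B.1.** *For every such learner, conclusions (b) and (c) of Theorem 3.1 hold w.h.p. for its output. In the setting of Theorem 5.1,*

$$
\mathbb E\,E_{\rm test}\ge\Phi\big(-\sqrt{R\;\mathbb E\,E_{\rm train}}\big)-o(1).
$$

*Proof. The design (6).* Put $\chi=\Sigma^{1/2}\omega$. Since $\Sigma\succeq I$ eventually, $\|\chi\|\ge1$. Let $v$ be a unit vector fixed by the conditioning. On the event in the proof of Theorem 3.1, we can solve $Z_Ha=v_H$ with $\|a\|\le C/\sqrt n$. The distance from $\Sigma^{1/2}v$ to the span is then at most $\|v_T-Ta\|\le C\sqrt{d/n}$. Hence

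$$
\mathbb E_\omega\langle v,\chi\rangle^2\le\frac{Cd/n}{p-n}\to0 .
$$

So $\chi$ is asymptotically orthogonal to both $b$ and $\bar\beta=\Sigma^{1/2}\bar u$. Adding a multiple of $\chi$ can only move the cosine with $b$ toward zero, up to $o_P(1)$. Thus

$$
E_{\rm test}(u)\ge\min\{E_{\rm test}(\bar u),\tfrac12\}-o_P(1),
$$

and Theorem 3.1 applies to $\bar u$.

*The design (13).* If $\bar u=0$, the test error averaged over $\omega$ is at least $1/2$. Otherwise, on a fresh $x$ with a new index, $\bar u^\top x=\sigma(\mu+G)$, where $\sigma>0$ and $|\mu|\le\sqrt R+o(1)$.

Let $P_\perp$ project off the span. Then $\omega^\top x$ is $\|P_\perp x\|$ times a symmetric variable independent of $x$. We have $\|x\|^2=(1+o_P(1))B$, while the projection of $x$ onto the span has squared norm $O_P(n(\gamma^2+d)/B)=o_P(B)$. So $\|P_\perp x\|^2=(1+o_P(1))B$.

Dividing the margin by $\sigma\|P_\perp x\|/\sqrt B$ shows that it has the sign of $\mu+G+\Xi+o_P(1)$, where $\Xi$ is symmetric and independent of $G$. The sum $G+\Xi$ is symmetric, has density at most one, and gives no more mass than $G$ to any centered interval. The test error averaged over $\omega$ is therefore at least $\min\{\Phi(-\mu),\frac12\}-o(1)$.

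Apply (14) to $\bar u$. Jensen's inequality for the convex function $t\mapsto\Phi(-\sqrt{Rt})$ completes the proof. ∎

## Notation Index

| Symbol | Meaning | Reference |
|---|---|---|
| $S,\ \mathbf S$ | Oracle margin and its training values | §3.1 |
| $b,\ \beta$ | Whitened oracle and classifier | §3.1 |
| $k,\ \alpha$ | Sample size at which the span is useful; limit of $n/k$ | §3.1 |
| $\mathcal E(\varphi)$ | Test error at angle $\varphi$ | §3.1 |
| $t_*$ | Lower bound on the forced training error | (3) |
| $\psi,\ \varepsilon_*$ | Separability threshold; worst-case test error of the best fit | (4), (5) |
| $\kappa,\ \tau$ | Mean and fluctuation scales of the tail Gram matrix | §4 |
| $q(\nu)$ | Population ridge bias | (8) |
| $R$ | Signal-to-nuisance ratio, the limit of $\gamma^2n/d$ | §5 |
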